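# The $S^2/4$ Law for Learning Heterogeneous Cryo-EM Mixtures via Secant Varieties

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous cryo-EM is the problem of learning a mixture of $K$ three-dimensional structures from noisy, unlabelled projections at unknown orientations. At high noise, its sample complexity depends on how many moments are needed to identify the mixture. For structures with $S$ radial shells and $F$ angular frequencies, Bandeira et al. conjectured that three moments determine the mixture up to a finite list whenever a parameter count allows, which for large $S$ and $F$ means $K\lesssim S^2/4$. We prove this law with its sharp constant, and with unique recovery in place of a list. For every $F\ge2$ the threshold is
$$\frac{3F^2+3F-10}{12F(F+2)}\,S^2+O(S^{5/3}),$$
with an error uniform in $F$. At noise level $\sigma$, any number of images growing faster than $\sigma^6$ suffices below the threshold, while order $\sigma^8$ is necessary above it.

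## 1 Introduction

In cryo-electron microscopy (cryo-EM), each observation is a noisy projection of a randomly rotated molecule. A specimen often contains several conformations, so the data follow a mixture model in which both the label and the rotation are hidden. At high noise neither can be estimated from an individual image, and the useful information lies in low-order moments. This raises two questions: how many structures can three moments separate, and do they determine those structures uniquely?

Bandeira et al. [2] proposed an answer to the first question. From Jacobian computations at small sizes, they conjectured that recovery up to a finite list is possible exactly when there are at least as many linearly independent moments as parameters. For large $S$ and $F$, this predicts a capacity of about $S^2/4$ structures.

Counting alone cannot prove the prediction, because linearly independent moments may be algebraically dependent. The projection also mixes frequencies, so the moments of an image do not come ordered from coarse to fine. We restore such an order by a degeneration. Low frequencies are then handled through secant geometry, and the remaining frequencies are added one at a time.

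**Contributions.**

- In Section 4, we determine the capacity of three moments to leading order in $S$, for every bandwidth and with no relation assumed between $S$ and $F$.
- In Sections 5.1 and 5.2, we prove the Jacobian rank bound behind this result.
- In Section 5.3, we show that three additional shells turn a finite list of solutions into a unique solution.

## 2 Background

### 2.1 Mixtures and secant varieties

**Genericity.** A property holds *generically* if it holds outside a proper algebraic subset. A generic property of a complex vector space is also generic on any real form. The rank of a polynomial matrix at any point is at most its generic rank.

**Sums of tangent spaces.** Let $\psi$ be a homogeneous polynomial map, and write $T_x=\operatorname{Im}d\psi_x$. The closure of the set of sums $\psi(x^1)+\dots+\psi(x^K)$ is the $K$-th secant variety of the image of $\psi$. The Jacobian of this sum has image $T_{x^1}+\dots+T_{x^K}$, the observation behind Terracini's lemma. Our main task is to show that this sum is direct.

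### 2.2 Related work

**Moments and sample complexity.** Moment methods for cryo-EM go back to Kam [10]. Their relation to optimal sample complexity at high noise was developed in [2, 3, 13].

**A single structure.** Fan et al. [9] prove recovery up to a finite list from three moments in a projected cryo-EM model with $K=1$. Without projection, uniqueness results appear in [4, 7]. Solving for successive frequencies, known as frequency marching, is used over $SO(3)$ in [4, 11]. Weicht and Wein [14] study a projected one-dimensional model.

**Several structures.** Mixtures under cyclic shifts or planar rotations are studied in [6, 12, 13]. Liu and Moitra [11] treat mixtures of unprojected spherical functions in a smoothed model. For third moments of projected mixtures with $K\ge2$, the only earlier identifiability results we know are the finite computations in [2].

**Invariant secant varieties.** We use the stationarity argument of Ådlandsvik [1] and Blomenhofer and Casarotti [5], and reprove the version we need as Lemma B.1. It loses a number of components equal to the dimension of one component, here about $SF^2$. This exceeds the whole capacity when $F$ is comparable to $S$, so we apply it only to low frequencies.

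## 3 Problem Set-up

### 3.1 Structures and images

We use the shell model of [2]. Let $H_l$ be the complex spherical harmonics of degree $l$. For $F\ge2$, put
$$V=H_1\oplus\dots\oplus H_F,\qquad n=n_F=\dim V=F(F+2).$$
The Fourier transform of a real density satisfies $u(-p)=\overline{u(p)}$. This condition defines a real form $V_{\mathbb R}$ of $V$. A *structure* is a tuple $x=(x_1,\dots,x_S)\in V_{\mathbb R}^S$, with one function per shell. We write $x_{l,s}$ for the component of $x_s$ in $H_l$.

Rotations act on all shells simultaneously. By the Fourier slice theorem, imaging is the map $\Pi$ that restricts each shell to its equator.

### 3.2 Mixture model

A parameter $\theta=(w_k,x^k)_{k\le K}$ consists of a probability vector and $K$ structures. An observation is
$$Y=\Pi(gx^k)+\sigma\xi,$$
where $k\sim w$, $g$ is Haar distributed on $SO(3)$, and $\xi$ is standard Gaussian on the real image space, all independently. The signal moments are
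$$M_d(\theta)=\sum_k w_k\int\big(\Pi(gx^k)\big)^{\otimes d}\,dg.$$
We have $M_1=0$, because $V$ contains no constants.

Two parameters are *equivalent* if they differ by relabelling and by an element of $O(3)$ acting on each structure. Equivalent parameters give the same law, since reflection in the equatorial plane does not change $\Pi$.

## 4 The Capacity of Three Moments

Define
$$c_F=\frac{3F^2+3F-10}{12F(F+2)}=\frac14-\frac{3F+10}{12F(F+2)}.$$
This sequence increases from $c_2=1/12$ towards $1/4$, and $c_F\ge\frac14-\frac1{3F}$.

**Theorem 4.1.** *Let $F\ge2$ and $K\ge1$.*

*(i) Suppose that one of the following holds:*

- *(a) $K\le c_FS^2-2S^{5/3}$;*
- *(b) $S\ge3(F+1)^3+3$ and $K\le c_FS^2-2(F+1)^2S$;*
- *(c) $S\ge10$ and $K\le(S-3)/5$.*

*Then, for any positive weights and generic structures, every $K$-component parameter with the same $M_2$ and $M_3$ as $\theta$ is equivalent to $\theta$.*

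*(ii) If $S\ge2$ and $K\ge c_FS^2+2S$, then a generic $\theta$ shares its first three moments with uncountably many pairwise inequivalent parameters.*

In particular, the capacity is $(1+o(1))S^2/4$ as $S,F\to\infty$ at arbitrary relative rates. For fixed $F$, it is $c_FS^2+O(S)$.

**Corollary 4.2.** *Fix $S,F,K$ and a generic $\theta$. Take $N$ independent observations at a known noise level $\sigma\to\infty$.*

*In case (i), given a bound on the norms of the structures, there is an estimator that is consistent up to equivalence whenever $N/\sigma^6\to\infty$. In case (ii), there is an inequivalent $\theta'$ such that no estimator is consistent at both $\theta$ and $\theta'$ when $N=o(\sigma^8)$.*

*Proof.* See Appendix E. ∎

**Remark 4.3.** In part (i), the competing parameter need not be generic and may have zero weights. The weights are not assumed known.

## 5 From Low to High Frequencies

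| Stage | Result | Role |
|---|---|---|
| Degeneration | Proposition 5.1, Lemma 5.2 | Counts the moments and separates frequencies |
| Low frequencies | Proposition 5.3 | Treats frequencies up to order $S^{1/3}$ |
| High frequencies | Proposition 5.4 | Adds arbitrarily many further frequencies |
| Additional shells | Proposition 5.5 | Gives uniqueness |

**Setup.** We now work over $\mathbb C$. Let $\Pi_m(u)$ be the $m$-th Fourier coefficient of $u$ on the equator. For $\mathbf m\in\{-F,\dots,F\}^3$, put
$$B_{\mathbf m}(u,v,z)=\int\Pi_{m_1}(gu)\,\Pi_{m_2}(gv)\,\Pi_{m_3}(gz)\,dg .$$
Rotations about the polar axis show that $B_{\mathbf m}=0$ unless $m_1+m_2+m_3=0$. A half-turn about an equatorial axis shows that $B_{\mathbf m}=B_{-\mathbf m}$.

Let $\mathcal T\subset\{1,\dots,F\}^3$ consist of all permutations of the triples $\tau$ below. Set $B^\tau=B_{\mathbf m}$, permuting $\mathbf m$ along with $\tau$.

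| $\tau$ | $\mathbf m$ |
|---|---|
| $(a,b,a+b)$, with $a,b\ge1$ | $\pm(a,b,-a-b)$ |
| $(2,l,l)$, with $l\ge3$ | $\pm(0,l,-l)$ |
| $(2,2,2)$ | $(0,0,0)$ |

We call the first kind *sum triples*. The number of ordered triples is
$$\beta_F=|\mathcal T|=3\binom F2+3F-5=6c_Fn_F .$$

**Proposition 5.1.** *The forms $B^\tau$, $\tau\in\mathcal T$, are a basis of the span of all $B_{\mathbf m}$. The restriction of $B^\tau$ to $H_{l_1}\times H_{l_2}\times H_{l_3}$ vanishes unless $l_i\ge\tau_i$ for all $i$. Its restriction $C^\tau$ to $H_{\tau_1}\times H_{\tau_2}\times H_{\tau_3}$ is nonzero.*

*Proof.* See Appendix A. ∎

Absorb the weights by setting $y^k=w_k^{1/3}x^k$. Then $M_3$ is linearly equivalent to
$$\Psi(y)=\Big(\sum_kB^\tau(y^k_{s_1},y^k_{s_2},y^k_{s_3})\Big)_{\tau,s_1,s_2,s_3}.$$
We compare it with
$$\Psi^0(y)=\Big(\sum_kC^\tau(y^k_{\tau_1,s_1},y^k_{\tau_2,s_2},y^k_{\tau_3,s_3})\Big)_{\tau,s_1,s_2,s_3}.$$
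In both maps, a coordinate depends only on the multiset of pairs $(\tau_i,s_i)$.

Both maps are invariant under $G=SO(3,\mathbb C)^K$, whose Lie algebra we denote by $\mathfrak g$. For $S\ge3$, call either map *rigid* if its differential has kernel $\mathfrak gy$ at generic $y$. Generic orbits have dimension $3K$, so it suffices to find one point where the kernel has dimension at most $3K$.

**Lemma 5.2.** *If $\Psi^0$ is rigid, then so is $\Psi$.*

*Proof.* Multiply each $H_l$ by $\varepsilon^l$, and divide the coordinates of type $\tau$ by $\varepsilon^{\tau_1+\tau_2+\tau_3}$. For $\varepsilon\ne0$ this preserves the generic rank. By Proposition 5.1, the resulting polynomial map tends to $\Psi^0$ as $\varepsilon\to0$. A nonzero Jacobian minor of $\Psi^0$ therefore stays nonzero for small $\varepsilon$. ∎

### 5.1 Low frequencies: invariant subspaces

The map $\Psi^0$ allows the shells to be mixed independently at each frequency. This symmetry reduces the possible obstructions to a finite list, which we can check by counting triples.

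**Proposition 5.3.** *The map $\Psi^0$ is rigid if either*

- *(a) $S\ge3(F+1)^3$ and $K\le c_FS^2-2n_FS$, or*
- *(b) $F=2$ and $S\ge5K$.*

*Proof.* See Appendix B. ∎

### 5.2 High frequencies: marching

One shell at frequency $l$ has $K(2l+1)$ unknowns. Given the lower frequencies, the sum triples supply about $S^2l/2$ linear equations for them. The next result shows that nearly all of these equations can be used, which explains the constant $1/4$.

**Proposition 5.4.** *Suppose that $\Psi^0$ is rigid at bandwidth $l-1$. It is rigid at bandwidth $l$, with the same $S$ and $K$, if either*

- *(a) $l\ge5$ and $\lceil K/S\rceil(2l+1)\le S\lfloor(l-1)/2\rfloor$, or*
- *(b) $l\in\{3,4\}$, $S\ge7$ and $K\le S/2$.*

*Proof.* See Appendix C. ∎

Since $\frac{l-2}{4l+2}\ge\frac14-\frac5{8l}$, the inequality in (a) follows from
$$K\le\frac{S^2}4-\frac{5S^2}{8l}-S.\tag{1}$$

### 5.3 From rigidity to uniqueness

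**Proposition 5.5.** *Suppose that $\Psi$ is rigid with $S-3\ge3$ shells. For generic real $y$ with $S$ shells, every real solution of $\Psi(z)=\Psi(y)$ has the form $z^k=g_ky^{\pi(k)}$, where $\pi$ is a permutation and $g_k\in O(3)$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 4.1.*

**Step 1.** We show that $\Psi^0$ is rigid whenever
$$S\ge375,\qquad K\le c_FS^2-1.7\,S^{5/3}.\tag{2}$$
Put $t=(S/3)^{1/3}$ and $J=\lfloor t\rfloor\ge5$. Then $J-1\ge2t/3$ and $J\ge5t/6$.

If $F\le J-1$, Proposition 5.3(a) applies, because $2n_FS\le2t^2S<S^{5/3}$. Otherwise it applies at bandwidth $J-1$, because
$$\frac{S^2}{3(J-1)}+2J^2S\le\Big(\frac{3^{1/3}}2+\frac2{3^{2/3}}\Big)S^{5/3}<1.7\,S^{5/3}.$$
For every $l\ge J$ we have $\frac{5S^2}{8l}+S\le\frac{3S^2}{4t}+S<1.7\,S^{5/3}$. Thus (1) holds, and Proposition 5.4 extends rigidity to bandwidth $F$.

**Step 2.** In each case of part (i), $\Psi^0$ is rigid with $S_0=S-3$ shells. Note that $c_FS_0^2\ge c_FS^2-\frac32S$.

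- In case (a), $K\ge1$ forces $S>512$. Then $\frac32S\le0.3\,S^{5/3}$, so (2) holds for $S_0$.
- In case (b), Proposition 5.3(a) applies, since $(F+1)^2=n_F+1$.
- In case (c), start from Proposition 5.3(b) and apply Proposition 5.4. Here $S_0\ge7$, $\lceil K/S_0\rceil=1$, and $2l+1\le7\lfloor(l-1)/2\rfloor$ for all $l\ge5$.

**Step 3.** Let $\theta'$ have the same moments as $\theta$. By Lemma 5.2 and Proposition 5.5, we may replace $\theta'$ by an equivalent parameter with $(w_k')^{1/3}x'^k=y^k$ for all $k$. Writing $Q(y)=\int(\Pi gy)^{\otimes2}dg$, equality of second moments gives
$$\sum_k\big(w_k^{1/3}-(w'_k)^{1/3}\big)Q(y^k)=0 .$$
The entries of $Q$ at Fourier indices $(F,-F)$ are the invariant pairings $\langle y_{F,s},y_{F,s'}\rangle$, up to a nonzero constant. They give $S(S+1)/2\ge K$ linearly independent polynomials. Hence $K$ generic values of $Q$ are linearly independent, and $w'=w$. This proves (i).

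**Step 4.** By Schur's lemma, $M_2$ has at most $FS(S+1)/2$ independent entries. By Proposition 5.1, $M_3$ has at most $\beta_F\binom{S+2}3$. Let $U$ be the sum of these bounds. Using $n\ge8$, $F/n\le1/4$ and $c_F<1/4$, the hypothesis of (ii) gives
$$\begin{aligned}\frac{K(nS-2)-1-U}{n}&\ge(c_FS^2+2S)\Big(S-\frac14\Big)-c_FS(S+1)(S+2)-\frac{S^2+S+1}8\\&\ge\frac{17S^2-18S-2}{16}>0.\end{aligned}$$
At a generic parameter, the real moment map has locally constant rank. Its fibre is therefore locally a manifold of dimension at least $KnS+K-1-U>3K$. Equivalence classes have dimension at most $3K$, so countably many cannot cover it. This proves (ii). ∎

## 6 Conclusion

Three moments uniquely determine a generic cryo-EM mixture with asymptotically as many components as the parameter count permits. This proves the $S^2/4$ law and locates the point at which order $\sigma^6$ images cease to suffice.

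**Limitations.** The conjecture in [2] predicts the exact integer threshold. We leave a window of width $O(S^{5/3})$ undecided, or $O(S)$ for fixed $F$, so that exact form remains open. The uniform quadratic bound is informative only for $S>512$, although part (c) applies from $S=10$. We assume uniform orientations and generic structures, and we give no efficient algorithm.

## A Proof of the Basis Proposition

**Step 1: leading terms.** Let $Y_{lm}$ be the standard spherical harmonics. The number $\kappa_{lm}=\Pi_m(Y_{lm})$ is nonzero exactly when $l\equiv m\pmod2$, and $\Pi_m$ vanishes on $H_l$ when $l<|m|$. Thus the least frequency seen by $\Pi_m$ is $|m|$ if $m\neq0$, and $2$ if $m=0$. This proves the vanishing assertion.

The formula for the integral of three Wigner matrix coefficients [8, §4.6] gives
$$B_{\mathbf m}(Y_{l_1j_1},Y_{l_2j_2},Y_{l_3j_3})=\Big(\prod_i\kappa_{l_im_i}\Big)\begin{pmatrix}l_1&l_2&l_3\\m_1&m_2&m_3\end{pmatrix}\begin{pmatrix}l_1&l_2&l_3\\j_1&j_2&j_3\end{pmatrix}.$$
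We need two standard values of the $3j$ symbol [8]:
$$\begin{pmatrix}a&b&a+b\\a&b&-a-b\end{pmatrix}=\frac{\pm1}{\sqrt{2a+2b+1}},\qquad\begin{pmatrix}2&l&l\\0&m&-m\end{pmatrix}=\pm\gamma_l\big(3m^2-l(l+1)\big),$$
where $\gamma_l\ne0$. The second is nonzero for $m=l$ and for $(l,m)=(2,0)$. Hence $C^\tau\ne0$ for every $\tau\in\mathcal T$.

Suppose there were a nontrivial relation among the $B^\tau$. Choose a triple $\tau$ in its support with least sum, and restrict to $H_{\tau_1}\times H_{\tau_2}\times H_{\tau_3}$. Only that term survives, a contradiction. So the $\beta_F$ forms are independent.

**Step 2: six relations.** Up to sign, there are $3F(F+1)/2+1=\beta_F+6$ indices $\mathbf m$ with zero sum. It remains to find six independent relations among their forms.

Let $p=(1,0,0)$ and $q_\phi=(\cos\phi,\sin\phi,0)$. Since $B_{\mathbf m}=B_{-\mathbf m}$,
$$\int(gu)(\pm p)\,(gv)(p)\,(gz)(q_\phi)\,dg=\sum_{\mathbf m}(\pm1)^{m_1}\cos(m_3\phi)B_{\mathbf m}(u,v,z).$$
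By Haar invariance, $q_\phi$ may be replaced by any unit vector at angle $\phi$ from $p$. Integrating against $\sin\phi\,d\phi$ on $[0,\pi]$ therefore averages $gz$ over the sphere, and gives zero.

Now $\int_0^\pi\cos(j\phi)\sin\phi\,d\phi$ equals $2/(1-j^2)$ for even $j$ and zero for odd $j$. Adding and subtracting the two signs yields
$$\sum_{\substack{m_3\text{ even}\\m_1\equiv m_2\equiv e\ (2)}}\frac{B_{\mathbf m}}{1-m_3^2}=0,\qquad e\in\{0,1\}.$$
Any of the three slots can play the role of the third, so we obtain six relations.

The three with $e=1$ have disjoint nonempty supports, which contain no all-even index. The three with $e=0$ involve only all-even indices. On $(0,2,-2)$, $(2,0,-2)$ and $(2,-2,0)$, their coefficient matrix has diagonal entries $1$ and off-diagonal entries $-1/3$. This matrix is invertible, so the six relations are independent. ∎

## B Proof of Rigidity at Low Frequencies

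### B.1 Stationarity

**Lemma B.1** (after [1, 5]). *Let $\psi$ be an equivariant polynomial map between complex representations of a group $\Gamma$, with generic Jacobian rank $D$. Suppose that every invariant subspace $P$ of the target satisfies*
$$\dim P\ge R\dim(P\cap T_x)\quad\text{for generic }x.$$
*If $K\le R-D$, then $T_{x^1}+\dots+T_{x^K}$ is direct for generic $x^1,\dots,x^K$.*

*Proof.* For generic points, put
$$I_j=T_{x^0}\cap(T_{x^1}+\dots+T_{x^j}),\qquad a_j=\dim I_j.$$
The sequence $a_j$ is nondecreasing and bounded by $D$. If the conclusion fails, then $a_{K-1}\ge1$. Hence $a_j=a_{j+1}=a\ge1$ for some $j\le K+D-2$.

For this $j$, adding a generic point to $x^1,\dots,x^j$ and then deleting one leaves $I_j$ unchanged. After $j$ such exchanges, all the points have been replaced. Thus $I_j$, as a rational map to a Grassmannian, depends only on $x^0$. Call it $I(x^0)$. It is equivariant.

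Let $P$ be the span of the spaces $I(x)$. This span is the same over every dense open subset of the domain of $I$, because containment in a fixed subspace is a closed condition. It follows that $P$ is invariant, and that $P\subset T_{x^1}+\dots+T_{x^j}$ for generic points. In particular, $P\cap T_{x^0}=I(x^0)$.

Modulo $P$, the space $T_{x^0}$ has dimension $D-a$ and meets the sum of the other $j$ spaces trivially. By symmetry, the images of $j$ generic tangent spaces are independent modulo $P$. Therefore
$$\dim P+j(D-a)=\dim(T_{x^1}+\dots+T_{x^j})\le jD .$$
This gives $R\le\dim P/a\le j\le K+D-2$, a contradiction. ∎

### B.2 A single structure

Let $\psi$ be $\Psi^0$ with $K=1$. Each $C^\tau$ is nondegenerate in every slot: the vectors that annihilate it in a slot form a proper invariant subspace of an irreducible representation. By the Clebsch–Gordan rule, $C^\tau$ is the only invariant form of its type, up to scale.

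**Lemma B.2.** *Let $S\ge2F+1$, and suppose that $x_{l,1},\dots,x_{l,S}$ span $H_l$ for each $l$.*

1. *If the coordinates of $d\psi_x(\delta)$ of type $\tau$ vanish and $l$ occurs in $\tau$, then there is $A_l\in\operatorname{End}(H_l)$ with $\delta_{l,s}=A_lx_{l,s}$ for all $s$.*
2. *The kernel of $d\psi_x$ consists of the infinitesimal rotations of $x$.*

*Proof.* For the first claim, put $l$ in the first slot and suppose that $\sum_s\lambda_sx_{l,s}=0$. Contracting the first shell index with $\lambda$ kills two of the three terms of the derivative. By the spanning assumption, the remaining term gives $C^\tau(\sum_s\lambda_s\delta_{l,s},\cdot,\cdot)=0$. Hence $\sum_s\lambda_s\delta_{l,s}=0$, so $A_l$ is well defined.

For the second claim, a kernel vector now gives maps $A_l$ satisfying
$$C^\tau(A_{\tau_1}u,v,z)+C^\tau(u,A_{\tau_2}v,z)+C^\tau(u,v,A_{\tau_3}z)=0$$
identically. Identify $H_1$ with $\mathbb C^3$ and $H_2$ with the traceless symmetric matrices, so that $C^{(1,1,2)}(u,v,Z)$ is proportional to $u^\top Zv$. Then $A_2Z=-A_1^\top Z-ZA_1$. This is traceless for every $Z\in H_2$, so $A_1+A_1^\top$ is scalar.

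After subtracting an infinitesimal rotation, we have $A_1=cI$ and $A_2=-2cI$. Type $(2,2,2)$ gives $c=0$. Types $(1,l-1,l)$ then give $A_l=0$ by induction. ∎

### B.3 Counting triples

Put $\rho=\beta_F/n_F=6c_F\in[\frac12,\frac32)$. For $\Lambda\subset\{1,\dots,F\}$, let $n(\Lambda)=\sum_{l\in\Lambda}(2l+1)$.

**Lemma B.3.** *At least $\rho\,n(\Lambda)$ triples of $\mathcal T$ contain an element of $\Lambda$. If $\Lambda\neq\varnothing$, at least $3(F-1)$ do.*

*Proof.* Let $A$ be the complement of $\Lambda$, let $q=|A|$, and let $\nu$ count the triples with all entries in $A$. The first claim is equivalent to $\nu\le\rho\,n(A)$. If $q\le1$, it follows from $\nu\le q$ and $n(A)\ge3q$.

Let $q\ge2$. The $i$-th smallest element of $A$ is the largest entry of at most $3(i-1)$ sum triples within $A$. So $A$ contains at most $3\binom q2$ sum triples. We use $\beta_j\le\rho n_j$ for $2\le j\le F$, which holds because $c_j$ is increasing.

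If $1\in A$ or $2\notin A$, there are at most $3q-5$ other triples. Then $\nu\le\beta_q\le\rho n_q\le\rho\,n(A)$.

Otherwise there are $3q-2$ other triples, $q+1\le F$, and $n(A)\ge n_{q+1}-3$. Hence
$$\nu\le\beta_q+3=\beta_{q+1}-3q\le\rho(n_{q+1}-3)\le\rho\,n(A).$$

For the second claim, a frequency $l$ is the largest entry of $3(l-1)$ sum triples. For each $l'\in(l,F]$, it also occurs in at least three sum triples with largest entry $l'$. ∎

### B.4 Proof of Proposition 5.3

**Part (a).** Write $V^S=\bigoplus_lH_l\otimes E_l$ with $E_l=\mathbb C^S$. The map $\psi$ is equivariant for $\Gamma=\prod_lGL(E_l)$. Its target has one summand for each unordered type in $\mathcal T$, of the form
$$E_a\otimes E_b\otimes E_c,\qquad\operatorname{Sym}^2E_a\otimes E_b,\qquad\text{or}\qquad\operatorname{Sym}^3E_2 .$$
These summands are irreducible and pairwise non-isomorphic. A nonzero invariant subspace $P$ is therefore a sum of some of them. If these account for $r\ge1$ ordered triples, then $\dim P\ge rS^3/6$.

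Let $\Lambda$ be the set of frequencies that occur in no type outside $P$. If $x$ is generic and $d\psi_x(\delta)\in P$, then Lemma B.2(1) applies to each $l\notin\Lambda$. Thus
$$\dim(P\cap T_x)\le S\,n(\Lambda)+\sum_{l\le F}(2l+1)^2\le S\,n(\Lambda)+(2F+1)n .$$
If $\Lambda\ne\varnothing$, Lemma B.3 and $2F+1\le6(F-1)$ bound this by $r(S/\rho+2n)$. If $\Lambda=\varnothing$, the same bound holds because $(2F+1)n\le2(F+1)^3\le S/\rho$.

Lemma B.1 therefore applies with $D\le nS$ and
$$R=\frac{S^3}{6(S/\rho+2n)}\ge\frac{\rho S^2}6-\frac{\rho^2nS}3\ge c_FS^2-nS .$$
So the $K$ tangent spaces are independent. The kernel of $d\Psi^0$ is then the product of the individual kernels, which is $\mathfrak gy$ by Lemma B.2(2).

**Part (b).** Give each component its own block of five shells. Choose it generically on that block and set it to zero elsewhere. Let $\delta$ lie in the kernel at this point.

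Coordinates with all three shells in block $k$ involve only component $k$. By Lemma B.2(2), after subtracting an element of $\mathfrak gy$, each $\delta^k$ vanishes on its own block.

For $s$ outside block $k$ and $s',s''$ inside it, the kernel equation reduces to
$$C^\tau(\delta^k_{\tau_1,s},y^k_{\tau_2,s'},y^k_{\tau_3,s''})=0.$$
Nondegeneracy gives $\delta^k_s=0$. So the kernel has dimension at most $3K$. ∎

## C Proof of the Marching Proposition

Identify $H_a$ with binary forms of degree $2a$, written as polynomials of degree at most $2a$ in $t$. By uniqueness of the invariant form, $C^{(a,l-a,l)}(u,v,z)$ is a nonzero multiple of $\langle uv,z\rangle$, where the bracket is the invariant nondegenerate pairing on $H_l$.

**Step 1: reduction to a spanning problem.** Let $\delta$ lie in the kernel at a generic point. By rigidity at bandwidth $l-1$, we may subtract an element of $\mathfrak gy$ so that $\delta$ vanishes below frequency $l$. The sum triples then give
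$$\sum_k\big\langle y^k_{a,s}\,y^k_{l-a,s'},\ \delta^k_{l,s''}\big\rangle=0,\qquad1\le a\le h:=\lfloor(l-1)/2\rfloor .$$
It suffices to show that the vectors $(y^k_{a,s}y^k_{l-a,s'})_{k\le K}$ span $H_l^K$. This is a Zariski-open condition, so one example is enough.

**Step 2: monomials.** Take $y^k_{a,s}=\alpha^k_{a,s}t^{u_{a,s}}$, with generic coefficients and exponents $0\le u_{a,s}\le2a$ that do not depend on $k$.

For distinct $(a,s,s')$ with $a\le h$, the products $\alpha_{a,s}\alpha_{l-a,s'}$ are distinct monomials. Any $K$ distinct monomials, evaluated at $K$ generic points, give a basis of $\mathbb C^K$. It is therefore enough that each $j\in\{0,\dots,2l\}$ equals $u_{a,s}+u_{l-a,s'}$ for at least $K$ such triples.

**Step 3: exponents in case (a).** Put $r=\lceil K/S\rceil$. List $0,\dots,2l$ in increasing order, repeating each value $r$ times. Divide the list as evenly as possible into $h\ge2$ consecutive batches. Each batch has at most $\min\{S,r(l+1)\}$ entries.

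Let $p$ and $q$ be the least and greatest entries of batch $a$. Then $q-p\le l+1\le2(l-a)$. Set $u=\min(p,2a)$, and let $u_{a,s}=u$ for every $s$. Every entry $j$ of the batch satisfies $0\le j-u\le2(l-a)$. Assign each entry its own shell $s'$, and put $u_{l-a,s'}=j-u$. Set all unassigned exponents to zero.

Different batches use disjoint frequencies, so these assignments are compatible. Each entry supplies $S$ triples. Hence each exponent is obtained at least $rS\ge K$ times.

**Step 4: exponents in case (b).** Use only $a=1$. Since $2l-1\le7\le S$, we can let $u_{l-1,s'}$ take every value in $\{0,\dots,2l-2\}$. Set $u_{1,s}=0$ on $\lfloor S/2\rfloor$ shells and $u_{1,s}=2$ on the rest. Each exponent is obtained at least $\lfloor S/2\rfloor\ge K$ times. ∎

## D Proof of the Uniqueness Proposition

Regard one shell of the whole mixture as a vector $y_s\in V^K$, and put
$$\mathbf B^\tau(u,v,v')=\sum_kB^\tau(u^k,v^k,v'^k).$$
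Let $\mathcal G\subset GL(V^K)$ be the algebraic group preserving each of these forms. Put $S_0=S-3$, and write $y^\circ=(y_1,\dots,y_{S_0})$. Fix a generic complex $y^\circ$.

**Step 1: the fibre of $\Psi$ through $y^\circ$ is a finite union of $G$-orbits.** By rigidity and the fibre dimension theorem, every irreducible component of this fibre has dimension $3K$.

The polynomial $\Delta(y^\circ)=\prod_k\det(y^k_{1,1},y^k_{1,2},y^k_{1,3})$ is $G$-invariant. By rigidity, its differential generically lies in the span of the differentials of the coordinates of $\Psi$. The Jacobian criterion therefore gives a polynomial identity $\sum_ip_i(\Psi)\Delta^i=0$ in which the $p_i(\Psi)$ are not all identically zero. Dividing by a power of $\Delta$, we may assume $p_0(\Psi)\not\equiv0$.

Hence $\Delta$ vanishes nowhere on a generic fibre, and $G$ acts freely there. Each orbit has dimension $3K$ and contains a dense open subset of a component. There are thus finitely many orbits.

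**Step 2: an injective linear map.** Define
$$L_{y^\circ}(u)=\big(\mathbf B^\tau(u,y_a,y_b)\big)_{\tau\in\mathcal T,\ a,b\le S_0}.$$
If $L_{y^\circ}u=0$, then $(u,0,\dots,0)$ lies in $\ker d\Psi_{y^\circ}$. It therefore equals $\eta y^\circ$ for some $\eta\in\mathfrak g$. Each $\eta_k$ is a skew-symmetric $3\times3$ matrix that kills the independent vectors $y^k_{1,2}$ and $y^k_{1,3}$. So $\eta=0$ and $u=0$. Thus $L_{y^\circ}$ is injective.

**Step 3: three more shells.** Choose one representative $z^\circ$ of each orbit from Step 1. After applying an element of $G$, any solution of $\Psi(z)=\Psi(y)$ extends one of these representatives. Such an extension satisfies
$$L_{z^\circ}z_s=L_{y^\circ}y_s\qquad(s>S_0).$$
If $\operatorname{Im}L_{y^\circ}\not\subset\operatorname{Im}L_{z^\circ}$, there is no extension for generic new shells. Otherwise $L_{z^\circ}$ is injective too, by dimension. Then $z_s=Ay_s$ for $s>S_0$, where $A=L_{z^\circ}^{-1}L_{y^\circ}$ is invertible and does not depend on the new shells.

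Call the three new shells of $y$ $u,v,v'$. Equality of moments requires, for all $\tau$ and $a\le S_0$,
$$\mathbf B^\tau(Au,Av,Av')=\mathbf B^\tau(u,v,v'),\qquad\mathbf B^\tau(z_a,Au,Av)=\mathbf B^\tau(y_a,u,v).$$
Either one of these equations fails for generic $(u,v,v')$, or all of them hold identically. In the latter case $A\in\mathcal G$ and $\mathbf B^\tau(A^{-1}z_a-y_a,\cdot,\cdot)=0$. Step 2 then gives $z_a=Ay_a$, so $z=Ay$.

There are finitely many representatives. So, for generic $y^\circ$ and then generic new shells, the whole fibre is $\mathcal Gy$. The set of $y$ where this fails is constructible, and its generic slices are not dense. It therefore lies in a proper algebraic subset.

**Step 4: the group $\mathcal G$.** Let $\eta$ belong to its Lie algebra. Then $\eta y^\circ\in\ker d\Psi_{y^\circ}=\mathfrak gy^\circ$. Subtracting an element of $\mathfrak g$, we may assume $\eta y^\circ=0$. Invariance of the forms now gives $L_{y^\circ}(\eta u)=0$ for every $u$, so $\eta=0$. Hence $G$ is the identity component of $\mathcal G$, and is normal in it.

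Every algebraic automorphism of $SO(3,\mathbb C)^K$ is an inner automorphism composed with a permutation of the factors. So, up to $G$ and permutations of the components, an element of $\mathcal G$ commutes with $G$. The $KF$ summands of $V^K$ are pairwise non-isomorphic irreducible $G$-modules. By Schur's lemma, the element acts on each by a scalar.

Within one component, call these scalars $t_l$. Since $C^\tau\ne0$, we have $t_{\tau_1}t_{\tau_2}t_{\tau_3}=1$ for every $\tau\in\mathcal T$.

- Type $(2,2,2)$ gives $t_2=\omega$ with $\omega^3=1$.
- Types $(2,l,l)$, including $l=1$, give $t_l=\epsilon_l\omega$ with $\epsilon_l=\pm1$.
- Types $(1,l-1,l)$ give $\epsilon_l=\epsilon_1^l$, which is the action of $\pm I\in O(3)$.

Thus every solution has the form $z^k=\omega_kg_ky^{\pi(k)}$, with $\omega_k^3=1$ and $g_k\in O(3,\mathbb C)$.

**Step 5: real solutions.** For generic real $y$, the frequency-one shells of each component span the real form of $H_1$. If $z$ is real too, then $\omega_kg_k$ is a real matrix. Hence $(\omega_kg_k)^\top(\omega_kg_k)=\omega_k^2I$ is real. This forces $\omega_k=1$ and $g_k\in O(3)$. ∎

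## E Proof of the Sample Complexity Corollary

Both arguments are standard [2, 3]; we include them for completeness.

**Case (i).** Subtracting the known Gaussian terms from the empirical moments gives unbiased estimators of $M_2$ and $M_3$, with mean squared error $O(\sigma^6/N)$. Choose a parameter whose moments are closest to these estimates, among those satisfying the norm bound. Its moments converge in probability to the true ones. The parameter set is compact and the moment map is continuous, so Theorem 4.1(i) gives convergence to the equivalence class of $\theta$.

**Case (ii).** Choose an inequivalent $\theta'$ with the same first three moments. Let $r$ bound the norms of the noiseless images under both parameters. These images have mean zero. By Jensen's inequality, the density $f_\theta$ of one observation relative to $\mathcal N(0,\sigma^2I)$ is at least $e^{-r^2/(2\sigma^2)}$. Gaussian integration gives
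$$\mathbb E_{\mathcal N(0,\sigma^2I)}[f_\theta f_{\theta'}]=\sum_{d\ge0}\frac{\langle M_d(\theta),M_d(\theta')\rangle}{d!\,\sigma^{2d}} .$$
Consequently,
$$\chi^2(P_{\theta'}\,\|\,P_\theta)\le e^{r^2/(2\sigma^2)}\sum_{d\ge4}\frac{\|M_d(\theta)-M_d(\theta')\|^2}{d!\,\sigma^{2d}}=O(\sigma^{-8}).$$
The relative entropy between the laws of $N$ observations is therefore $O(N\sigma^{-8})$. If $N=o(\sigma^8)$, their total variation distance tends to zero, so no estimator is consistent at both parameters. ∎
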